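\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hn}{\mathbb{H}_n}

\begin{document}

\title[Hermitian representation via characteristics]{Hermitian representation of free L\'evy processes via characteristics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
P\'erez, P\'erez-Abreu and Rocha-Arteaga proved that the family of spectral distributions of any free L\'evy process is the functional limit, in probability, of the empirical spectral processes of suitable unitarily invariant Hermitian L\'evy processes with jumps of rank one. A short proof of their theorem is given. It\^o's formula and Gronwall's inequality show that the normalized trace of the resolvent is nearly constant when the spectral parameter moves along certain straight lines. This one estimate identifies the limit and gives uniform convergence on compact time intervals.
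\end{abstract}

\maketitle

\section{Introduction}

Let $\{X^{(n)}_t:t\ge0\}$ be a process in the space $\Hn$ of $n\times n$ Hermitian matrices, with eigenvalues $\lambda^{(n)}_1(t),\dots,\lambda^{(n)}_n(t)$. Its empirical spectral process is
\[
\mu^{(n)}_t=\frac1n\sum_{j=1}^n\delta_{\lambda^{(n)}_j(t)},\qquad t\ge0.
\]
The basic example is the normalized Hermitian Brownian motion of Dyson \cite{Dy}. In that case the work of Chan \cite{Ch} and of Rogers and Shi \cite{RS} shows that $\mu^{(n)}$ converges, as a process, to the semicircle distributions of free Brownian motion.

Matrices with a Poissonian part lead to other limits. Marchenko and Pastur \cite{MP} studied sums of independent matrices of rank one. Benaych-Georges \cite{BG} and Cabanal-Duvillard \cite{CD} obtained every freely infinitely divisible law as the limiting spectral distribution of unitarily invariant, infinitely divisible matrices. These results concern a fixed time. The functional theorem is due to P\'erez, P\'erez-Abreu and Rocha-Arteaga \cite{PPR}. They start from the semimartingale decomposition of the individual eigenvalues, prove tightness by the Aldous--Rebolledo and M\'el\'eard--Roelly criteria, and use concentration on the sphere to derive a Burgers equation that characterizes the limit points.

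The purpose of this paper is to give a short, direct proof of their theorem. Let $\Pr(\R)$ be the set of probability measures on $\R$ with the L\'evy metric $d$, which metrizes weak convergence, and let $\mathcal D(\R_+,\Pr(\R))$ be the corresponding Skorohod space.

\begin{theorem}\label{main}
Let $\{Z_t:t\ge0\}$ be a free L\'evy process and let $\mu_t$ be the spectral distribution of $Z_t$. There are L\'evy processes $X^{(n)}$ in $\Hn$, $n\ge1$, with the following properties.
\begin{enumerate}
\item[a)] The law of $X^{(n)}$ is invariant under unitary conjugation.
\item[b)] If $n>1$ and $t>0$, then $X^{(n)}_t$ has a density on $\Hn\cong\R^{n^2}$, and its spectrum is almost surely simple.
\item[c)] Almost surely, every non-zero jump of $X^{(n)}$ has rank one.
\item[d)] For every $T>0$,
\[
\sup_{0\le t\le T}d\bigl(\mu^{(n)}_t,\mu_t\bigr)\longrightarrow0\quad\text{in probability as }n\to\infty.
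\]
In particular, $(\mu^{(n)}_t)_{t\ge0}\to(\mu_t)_{t\ge0}$ in probability in $\mathcal D(\R_+,\Pr(\R))$.
\end{enumerate}
\end{theorem}

The proof applies to a class of ensembles that includes the one in \cite{PPR}. Its idea is as follows. If $\phi$ is the Voiculescu transform of $\mu_1$ and $y$ is large, the Cauchy transform of $\mu_t$ at the moving point $z_t=iy+t\phi(iy)$ equals $1/(iy)$ for all $t\le T$. We apply It\^o's formula to $n^{-1}\tr(z_t-X^{(n)}_t)^{-1}$, which starts at the same value. Its martingale part is of order $n^{-1/2}$, and up to an error of that order its drift is bounded by a multiple of its distance from $1/(iy)$. Gronwall's inequality then keeps it close to $1/(iy)$.

The argument needs no eigenvalue dynamics, no tightness criterion for processes, no uniqueness theorem for the Burgers equation and no truncation of the jumps. It does not rely on the fixed-time theorems of \cite{BG}, \cite{CD} or on asymptotic freeness. The only input from free probability is the free L\'evy--Khintchine formula, which is already needed to define the matrices.

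The ingredients have a history. Apart from the Gaussian component, the matrix model is that of \cite{BG}, \cite{CD}, and the addition of a vanishing Gaussian term to obtain b) is taken from \cite{PPR}. Combining the rank-one resolvent identity with concentration of quadratic forms goes back to \cite{MP}; Cabanal-Duvillard \cite{CD} used processes, concentration and the Cauchy transform for the present model. Characteristics appear in \cite{MP} and in Pastur \cite{Pa}. Following the random Cauchy transform along them and closing the estimate by Gronwall's inequality is an established method for matrix diffusions; see Huang and Landon \cite{HL} and von Soosten and Warzel \cite{SW}. What we add is its application to Theorem \ref{main} through the identity \eqref{drift}, which controls small and large jumps together.

The paper is organized as follows. Section 2 recalls It\^o's formula and the free L\'evy--Khintchine formula. Section 3 defines the matrix processes and verifies a)--c). Section 4 contains the estimate along characteristics, and Section 5 deduces d) from it.

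\section{Preliminaries on matrix and free L\'evy processes}

\subsection{It\^o's formula for Hermitian L\'evy processes}

We write $\tr$ for the non-normalized trace and $I$ for the identity matrix. Fix an orthonormal basis $E_1,\dots,E_{n^2}$ of $\Hn$ for the scalar product $\tr(AB)$. For every complex $n\times n$ matrix $C$,
\begin{equation}\label{basis}
\sum_kE_kCE_k=(\tr C)I,\qquad \sum_k|\tr(CE_k)|^2=\tr(C^*C).
\end{equation}

Let $\eta\in\R$ and $\sigma^2\ge0$, and let $\nu$ be a measure on $\Hn\setminus\{0\}$ that integrates $1\wedge\tr\xi^2$. There is a c\`adl\`ag L\'evy process $X$ in $\Hn$ with $\E e^{i\tr(\Theta X_t)}=e^{t\varphi(\Theta)}$ for $\Theta\in\Hn$, where
\begin{equation}\label{LK}
\varphi(\Theta)=i\eta\tr\Theta-\frac{\sigma^2}{2n}\tr\Theta^2
+\int\Bigl(e^{i\tr(\Theta\xi)}-1-\frac{i\tr(\Theta\xi)}{1+\tr\xi^2}\Bigr)\nu(d\xi).
\end{equation}
Let $f:[0,T]\times\Hn\to\C$ be a bounded $C^2$ function with bounded first and second derivatives. Write $\partial_\xi f$ for its derivative in the direction $\xi\in\Hn$, put $\Delta_\xi f(t,A)=f(t,A+\xi)-f(t,A)$, and define
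\begin{align*}
Lf&=\partial_tf+\eta\,\partial_If+\frac{\sigma^2}{2n}\sum_k\partial_{E_k}^2f
+\int\Bigl(\Delta_\xi f-\frac{\partial_\xi f}{1+\tr\xi^2}\Bigr)\nu(d\xi),\\
\Gamma f&=\frac{\sigma^2}{n}\sum_k|\partial_{E_k}f|^2+\int|\Delta_\xi f|^2\,\nu(d\xi).
\end{align*}
It\^o's formula and It\^o's isometry in Euclidean space \cite[Chapter 4]{Ap} state that
\begin{equation}\label{ito}
f(t,X_t)=f(0,0)+\int_0^tLf(s,X_s)\,ds+M_t,\qquad
\E|M_T|^2=\E\int_0^T\Gamma f(s,X_s)\,ds,
\end{equation}
where $M$ is a square integrable c\`adl\`ag martingale.

\subsection{Free L\'evy processes and their characteristics}

The Cauchy transform of a finite measure $m$ on $\R$ is the analytic function $\psi_m(z)=\int(z-x)^{-1}m(dx)$ on the upper half-plane $\C^+$. It determines $m$, and for $m\in\Pr(\R)$ it clearly satisfies
\begin{equation}\label{lip}
|\psi_m(z)-\psi_m(z')|\le|z-z'|\qquad\text{if }\im z\ge1,\ \im z'\ge1.
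\end{equation}
The Voiculescu transform $\phi_m$ of $m\in\Pr(\R)$ is defined by inverting $1/\psi_m$, so that $\psi_m(w+\phi_m(w))=1/w$, on a truncated cone that contains $iy$ for all large $y$.

A \emph{generating pair} $(\eta,\rho)$ consists of a real number and a finite measure on $\R$. To such a pair we attach, for $w\in\C^+$, $y>0$ and $t\ge0$,
\begin{equation}\label{phi}
\phi(w)=\eta+\int_\R\frac{1+rw}{w-r}\,\rho(dr),\qquad z_t(y)=iy+t\phi(iy).
\end{equation}
We call the lines $t\mapsto z_t(y)$ \emph{characteristics}.

A free L\'evy process is a family $\{Z_t:t\ge0\}$ of selfadjoint operators, affiliated with a tracial $W^*$-probability space, that starts at $0$, has free and stationary increments, and is continuous in distribution. The free L\'evy--Khintchine formula states that its spectral distributions $\mu_t$ satisfy $\phi_{\mu_t}=t\phi$, with $\phi$ as in \eqref{phi} for some generating pair; see \cite{BV}, \cite{BT}.

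\begin{lemma}\label{char}
For each $T>0$ there is $y_0\ge1$ such that, for all $y>y_0$ and $t\in[0,T]$,
\[
\im z_t(y)\ge2\qquad\text{and}\qquad\psi_{\mu_t}(z_t(y))=\frac1{iy}.
\]
\end{lemma}

\begin{proof}
By dominated convergence,
\[
\im\phi(iy)=-y\int_\R\frac{1+r^2}{y^2+r^2}\,\rho(dr)=o(y)\qquad\text{as }y\to\infty,
\]
so $y_0$ can be chosen to give the inequality. For fixed $t$, the identity holds for large $y$ because $\phi_{\mu_t}=t\phi$. Both of its sides are real analytic in $y$ on $(y_0,\infty)$, so it holds on this whole interval.
\end{proof}

\section{The approximating ensemble}

Let $\pi$ be the uniform probability measure on the unit sphere of $\C^n$. By the \emph{process in $\Hn$ with pair $(\eta,\rho)$} we mean the L\'evy process \eqref{LK} with $\sigma^2=\rho(\{0\})$ and
\begin{equation}\label{nu}
\nu(B)=n\int_{r\ne0}\int 1_B(ruu^*)\,\frac{1+r^2}{r^2}\,\pi(du)\rho(dr).
\end{equation}
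This is a L\'evy measure, since $\tr\xi^2=r^2$ for $\xi=ruu^*$.

Let $(\eta,\rho)$ be the generating pair of $\{Z_t\}$, and take any pairs $(\eta_n,\rho_n)$ such that
\begin{equation}\label{pairs}
\eta_n\to\eta,\qquad\rho_n\to\rho\ \text{ weakly},\qquad\rho_n(\{0\})>0\ \text{ for }n>1.
\end{equation}
The simplest choice is $\eta_n=\eta$ and $\rho_n=\rho+n^{-1}\delta_0$. We let $X^{(n)}$ be the process in $\Hn$ with pair $(\eta_n,\rho_n)$, all of these being defined on one probability space.

\begin{proof}[Proof of Theorem \ref{main}, a)--c)]
Since $\pi$ is unitarily invariant, $\varphi(U^*\Theta U)=\varphi(\Theta)$ for every unitary $U$, which gives a). The L\'evy measure is carried by matrices of rank one, which gives c). For $n>1$ and $t>0$, the matrix $X^{(n)}_t$ is the sum of a non-degenerate Gaussian vector of $\Hn$ and an independent matrix, so it has a density. The matrices with a multiple eigenvalue form a Lebesgue null set, because they are the zeros of a non-zero polynomial, the discriminant of the characteristic polynomial. This gives b).
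\end{proof}

\begin{remark}
The ensemble of \cite[Section 3]{PPR} is of this form. There $\rho_n$ is the restriction of $\rho$ to $\{1/n<|r|<n^{2\alpha}/(n^\alpha-1)\}$, for a fixed $\alpha\in(0,1/4)$, plus an atom of mass $\rho(\{0\})+(n-1)/n^2$ at $0$. Their drift, read with the cutoff $1_{\{|r|\le1\}}$ of their It\^o formula, corresponds to
\[
\eta_n=\eta+\int_{|r|\le1}r\,(\rho-\rho_n)(dr)-\int_{|r|>1}r^{-1}(\rho-\rho_n)(dr).
\]
Since $\rho_n\to\rho$ in total variation, \eqref{pairs} holds.
\end{remark}

\noindent\textit{Example.} The free Poisson process of rate $\lambda$ has $\phi(w)=\lambda w/(w-1)$, so its pair is $(\frac\lambda2,\frac\lambda2\delta_1)$. The process in $\Hn$ with this pair is $\sum_{j\le N_t}u_ju_j^*$, where $N$ is a Poisson process of rate $n\lambda$, the $u_j$ have law $\pi$, and all are independent. In this case Theorem \ref{main} is the functional Marchenko--Pastur theorem of \cite{PPR}.

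\section{The dynamics of the resolvent along characteristics}

We begin with some standard facts on resolvents; compare \cite{MP}, \cite{SB}.

\begin{lemma}\label{res}
Let $A\in\Hn$, $\im z\ge1$ and $r\in\R$, and let $u\in\C^n$ be a unit vector. Put $G=(z-A)^{-1}$, $\widetilde G=(z-A-ruu^*)^{-1}$ and
\[
g=\tfrac1n\tr G,\quad h=\tfrac1n\tr G^2,\quad a=u^*Gu,\quad b=u^*G^2u,\quad q=u^*G\widetilde Gu.
\]
Then
\begin{gather}
\tr\widetilde G-\tr G=rq,\qquad b=(1-ra)q,\qquad(1+r^2)|q|^2\le2,\label{rank}\\
\int b\,\pi(du)=h,\qquad\int|a-g|^2\,\pi(du)\le\frac1n.\label{sphere}
\end{gather}
\end{lemma}

\begin{proof}
The resolvent identity reads $\widetilde G-G=r\widetilde Guu^*G$. Taking its trace gives the first formula. Multiplying it by $u^*G$ on the left and by $u$ on the right gives $q-b=rqa$, the second formula.

Both resolvents have operator norm at most $1$, so $|q|\le1$. Since $G$ is normal, $|b|\le\|G^*u\|\,\|Gu\|=\|Gu\|^2$. Since $\im a=-\|Gu\|^2\im z$, we also have $|1-ra|\ge|r|\,\|Gu\|^2$. The second formula now gives $|rq|\le1$, which completes \eqref{rank}.

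Under $\pi$, the vector $(|u_1|^2,\dots,|u_n|^2)$ is uniform on the simplex, so
\[
\int|u_j|^2\,\pi(du)=\frac1n,\qquad\int|u_j|^2|u_k|^2\,\pi(du)=\frac{1+\delta_{jk}}{n(n+1)}.
\]
By unitary invariance we may take $G$ diagonal. Then $a$ has mean $g$, $b$ has mean $h$, and
\[
\int|a|^2\,\pi(du)=\frac{|\tr G|^2+\tr(G^*G)}{n(n+1)}\le|g|^2+\frac1n.\qedhere
\]
\end{proof}

The next estimate is the main step of the proof.

\begin{proposition}\label{key}
Let $n\ge1$, let $(\eta,\rho)$ be any generating pair, and let $X$ be the process in $\Hn$ with this pair. Suppose that $y\ge1$ and that the characteristic $z_t=z_t(y)$ of this pair satisfies $\im z_t\ge1$ for $t\in[0,T]$. Then
\[
\E\sup_{0\le t\le T}\Bigl|\frac1n\tr(z_t-X_t)^{-1}-\frac1{iy}\Bigr|\le\frac{e^{6yT\rho(\R)}}{\sqrt n}.
\]
\end{proposition}

\begin{proof}
Put $c=1/(iy)$ and $K=2y\rho(\R)$. The function $f(t,A)=n^{-1}\tr(z_t-A)^{-1}$ and its derivatives are bounded on $[0,T]\times\Hn$, so \eqref{ito} applies, and $f(0,0)=c$. We use the notation of Lemma \ref{res} with $z=z_t$, so that $f=g$. Double integrals below are taken over $r\neq0$ and the unit sphere, against $\pi(du)\rho(dr)$.

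\smallskip
(i) \emph{The drift.} From $\partial_\xi G=G\xi G$ and \eqref{basis} we get
\[
\partial_tf=-\phi(iy)h,\qquad\partial_If=h,\qquad
\frac1{2n}\sum_k\partial_{E_k}^2f=\frac1{n^2}\sum_k\tr(G^2E_kGE_k)=gh.
\]
For $\xi=ruu^*$, \eqref{rank} gives $n\Delta_\xi f=rq$ and $n\partial_\xi f=rb=r(1-ra)q$. By \eqref{nu}, the jump term of $Lf$ is therefore
\[
\iint\Bigl(rq-\frac{r(1-ra)q}{1+r^2}\Bigr)\frac{1+r^2}{r^2}=\iint q\,(a+r).
\]
Next, $h=\int(1-ra)q\,\pi(du)$ for every $r$, by \eqref{rank} and \eqref{sphere}. Thus \eqref{phi} gives
\[
\phi(iy)h=\eta h+\sigma^2ch+\iint q\,(1-ra)\frac{c+r}{1-rc}.
\]
Since $(a+r)(1-rc)-(1-ra)(c+r)=(1+r^2)(a-c)$, the terms of $Lf$ combine to
\begin{equation}\label{drift}
Lf=\sigma^2h\,(g-c)+\iint\frac{(1+r^2)q}{1-rc}\,(a-c).
\end{equation}
Here $|h|\le1$. Moreover $y|1-rc|=\sqrt{y^2+r^2}\ge\sqrt{1+r^2}$, so by \eqref{rank} the fraction in \eqref{drift} has modulus at most $2y$. Writing $|a-c|\le|g-c|+|a-g|$ and using \eqref{sphere}, we obtain
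\begin{equation}\label{driftbound}
|Lf|\le K\bigl(|f-c|+n^{-1/2}\bigr).
\end{equation}

(ii) \emph{The martingale.} By \eqref{basis}, \eqref{nu} and \eqref{rank},
\[
\Gamma f=\frac{\sigma^2}{n^3}\tr\bigl((G^2)^*G^2\bigr)+\frac1n\iint(1+r^2)|q|^2\le\frac{2\rho(\R)}n\le\frac Kn.
\]
Doob's inequality then shows that $S=\sup_{t\le T}|M_t|$ satisfies $\E S\le2\sqrt{KT/n}$.

\smallskip
(iii) \emph{Gronwall's inequality.} By \eqref{ito} and \eqref{driftbound}, the bounded process $D_t=|f(t,X_t)-c|$ satisfies
\[
D_t\le S+\frac{KT}{\sqrt n}+K\int_0^tD_s\,ds,\qquad0\le t\le T.
\]
Hence $\sup_{t\le T}D_t\le e^{KT}(S+KT/\sqrt n)$. We conclude by taking expectations and using $2\sqrt{KT}+KT\le1+2KT\le e^{2KT}$.
\end{proof}

\section{Convergence of the measure-valued processes}

We return to the pair $(\eta,\rho)$ of $\{Z_t\}$, fix $T>0$, and take $y_0$ from Lemma \ref{char}. It remains to pass from Cauchy transforms to measures. The following deterministic lemma is the usual continuity theorem, with a time parameter.

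\begin{lemma}\label{cont}
Let $m^{(n)}_t\in\Pr(\R)$ for $n\ge1$ and $t\in[0,T]$. Suppose that, for every rational $y>y_0$,
\begin{equation}\label{eps}
\varepsilon_n(y):=\sup_{0\le t\le T}\Bigl|\psi_{m^{(n)}_t}(z_t(y))-\frac1{iy}\Bigr|
\end{equation}
tends to $0$ as $n\to\infty$. Then $\sup_{t\le T}d(m^{(n)}_t,\mu_t)\to0$.
\end{lemma}

\begin{proof}
The hypothesis passes to subsequences and $[0,T]$ is compact. It therefore suffices to show that $d(m^{(n)}_{t_n},\mu_{t_n})\to0$ whenever $t_n\to t$ in $[0,T]$. For rational $y>y_0$, Lemma \ref{char} and \eqref{lip} give
\[
\bigl|\psi_{m^{(n)}_{t_n}}(z_t(y))-\psi_{\mu_t}(z_t(y))\bigr|\le\varepsilon_n(y)+|t_n-t|\,|\phi(iy)|\longrightarrow0.
\]
So the Cauchy transform of any vague limit point of $(m^{(n)}_{t_n})$ agrees with $\psi_{\mu_t}$ at these points $z_t(y)$. They are distinct, because $\psi_{\mu_t}(z_t(y))=1/(iy)$, and they accumulate in $\C^+$, because $z_t(y)$ is continuous in $y$. By the identity theorem, the limit point is $\mu_t$. As $\mu_t$ has mass one, $m^{(n)}_{t_n}\to\mu_t$ weakly. The same argument applied to the family $(\mu_t)$ itself, for which \eqref{eps} vanishes, gives $\mu_{t_n}\to\mu_t$, and the claim follows.
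\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, d)]
Define $\varepsilon_n(y)$ by \eqref{eps} with $m^{(n)}=\mu^{(n)}$, and let $\phi_n$ be the function \eqref{phi} of the pair $(\eta_n,\rho_n)$. Fix $y>y_0$. The integrand in \eqref{phi} is bounded and continuous in $r$, so \eqref{pairs} gives $\phi_n(iy)\to\phi(iy)$, as well as $\rho_n(\R)\to\rho(\R)$. By Lemma \ref{char}, $\im(iy+t\phi_n(iy))\ge1$ on $[0,T]$ for all large $n$. Proposition \ref{key} and \eqref{lip} then yield
\[
\E\,\varepsilon_n(y)\le\frac{e^{6yT\rho_n(\R)}}{\sqrt n}+T|\phi_n(iy)-\phi(iy)|\longrightarrow0.
\]
By a diagonal argument, every subsequence has a further subsequence along which, almost surely, $\varepsilon_n(y)\to0$ for all rational $y>y_0$. Along it, $\sup_{t\le T}d(\mu^{(n)}_t,\mu_t)\to0$ almost surely by Lemma \ref{cont}. Hence the whole sequence converges to $0$ in probability.

Finally, the paths of $\mu^{(n)}$ are c\`adl\`ag because those of $X^{(n)}$ are, and $t\mapsto\mu_t$ is continuous, as seen in the proof of Lemma \ref{cont}. Since $T$ is arbitrary and locally uniform convergence implies Skorohod convergence, $\mu^{(n)}\to\mu$ in probability in $\mathcal D(\R_+,\Pr(\R))$.
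\end{proof}

\end{document}
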